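# Optimal embedding of multiple random graphs with arbitrarily dependent edges

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. Mathematical Background
3. Previous work
4. Present work
5. Future work

Appendix: Proofs

## 1 Introduction

A collection of networks on one vertex set is usually analyzed by embedding the networks jointly in a low-dimensional space. Pantazis [1] asks what dependence does to such an embedding. He names two goals: limit theory for dependent-edge graphs, and a theory of directed omnibus matrices for time series whose dependence fades with the lag. In [1] and its sequels [3, 4], the only dependence allowed is between copies of the same edge. In real networks, edges also arrive in triangles, groups and bursts.

We determine how accurately the common latent structure can be estimated when the joint law of the edges is arbitrary and only its covariance is constrained. Let $\bar A$ be the average of $m$ graphs on $n$ vertices with low-rank mean $P$, and suppose that $\|\mathbb E(\bar A-P)^2\|\le\sigma^2$. We construct a polynomial-time estimator of $P$ whose squared Frobenius error is asymptotically at most

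$$\Psi_\sigma(P)=\sum_a\psi_\sigma(\lambda_a),\qquad \psi_\sigma(\lambda)=\begin{cases}\lambda^2,&|\lambda|\le\sigma,\\ 2\sigma^2-\sigma^4/\lambda^2,&|\lambda|>\sigma,\end{cases}\tag{1}$$

where the $\lambda_a$ are the eigenvalues of $P$. This is the risk of optimal eigenvalue shrinkage under independent Gaussian noise. Thus dependence, sparsity and heavy tails cost nothing, not even a constant factor. We need $m\gtrsim\log n$, and we need every normalized linear statistic of $\bar A$ to have variance $\lesssim\sigma^2/\log n$. Both conditions are necessary up to constants.

The same analysis gives recovery down to the Kesten–Stigum threshold at bounded total degree, and a central limit theorem for the embedded vertices. All of this extends to mixing time series. The estimator is built from the walks on a directed omnibus matrix that never use the same graph twice.

Section 2 gives the model and Section 3 reviews earlier results. Section 4 defines the embedding and states the theorems. Section 5 lists what remains open, and the Appendix contains the proofs.

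## 2 Mathematical Background

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\preceq$ for the semidefinite order, and $\mathcal O_d$ for the orthogonal group. The all-ones matrix is $J$, and $(m)_p=m(m-1)\cdots(m-p+1)$.

### 2.1 Random dot product graphs with dependent edges

**Definition 2.1 (Dependent-edge model).** Let $A^{(1)},\dots,A^{(m)}$ be i.i.d. real symmetric $n\times n$ random matrices with finite second moments and
$$\mathbb EA^{(t)}=P+\Delta .$$
The symmetric matrix $P$ is the signal, and $\Delta$ is a nuisance term of small spectral norm. The *dependent-edge joint random dot product graph* with latent positions $X\in\mathbb R^{n\times d}$ is the case $P=XX^T$, $\Delta=-\operatorname{diag}(P)$.

Nothing is assumed about the joint law of the entries of one graph. If the latent positions are random, we condition on them. Independence across $t$ is removed in Section 4.5. We write $P=\sum_a\lambda_au_au_a^T$ with $|\lambda_1|\ge|\lambda_2|\ge\cdots$.

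### 2.2 Spectral embedding and noise parameters

For a symmetric matrix $B$, the adjacency spectral embedding is $\operatorname{ASE}(B,d)=U_B|S_B|^{1/2}$. Here $S_B$ holds the $d$ eigenvalues of largest modulus and $U_B$ their eigenvectors.

**Definition 2.2 (Noise parameters).** Let $Z_t=A^{(t)}-\mathbb EA^{(t)}$ and $\bar Z=m^{-1}\sum_tZ_t$. Define
$$\eta(G)=\mathbb E[\bar ZG\bar Z],\qquad v^2=\max\Big\{\|\Delta\|^2,\ \sup_{\|F\|_F\le1}\mathbb E\big[(\operatorname{tr}F\bar Z)^2\big]\Big\}.$$

For independent edges with probabilities of order $\nu$, we have $\|\eta(I)\|\lesssim n\nu/m$ and $v^2\lesssim\nu/m+\nu^2$. So $v^2$ is typically smaller than $\|\eta(I)\|$ by a power of $n$. We will need only a factor $\log n$.

These parameters do not control $\|\bar Z\|$ at the scale $\|\eta(I)\|^{1/2}$. The ratio of the two already diverges for Erdős–Rényi graphs of bounded total degree [20]. The usual perturbation analysis of the ASE is therefore unavailable.

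## 3 Previous work

### 3.1 Omnibus embeddings

Levin et al. [2] introduced the omnibus embedding and proved a CLT for independent graphs. The papers [1, 3, 4] allow each edge to be correlated across graphs, and study the correlation induced by the block weights. Distinct vertex pairs remain independent there, and dependence within a graph is raised in [3] as the natural next step.

### 3.2 Sharp thresholds

For sparse blockmodels, recovery down to the Kesten–Stigum threshold is due to Massoulié [5] and Mossel, Neeman and Sly [6]. The converse for two symmetric blocks is in [7]. Extensions cover independent weighted edges [8] and hypergraph blockmodels [9].

Building on [10], Ding, Hopkins and Steurer [11] use self-avoiding walks to reach the threshold for a rank-one signal under two moments. They need independent entries, and they leave open the optimal accuracy above the threshold.

For dependent entries, the closest results are those of Bandeira, Cipolloni, Schröder and van Handel [14], which rest on [12, 13]. The parameters $\sigma$ and $v$ come from this theory. Theorem 3.1 of [14] gives the Gaussian phase transition when $\eta(I)=\sigma^2I$, $v^2\log^3n\ll\sigma^2$, and every independent summand has norm $\ll\sigma/\log^2n$. For graphs, the last condition requires total degree $\gg\log^4n$, and it limits the size of a dependent group of edges. Under two moments alone, Minsker's estimator [15] has spectral error of order $\sigma\sqrt{\log n}$.

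We borrow three ideas. Removing repeated variables from matrix powers, and evaluating the result by a recursion over subsets, follows [5, 10, 11]. Products over distinct samples were used to estimate spectral moments by Kong and Valiant [16]. Bandeira, Kunisky, Nizić-Nikolac, Pesenti and Wang [17] develop matrix concentration through creation and annihilation operators. Our Lemma 2 is an estimate of that type, and we claim no novelty for it.

## 4 Present work

### 4.1 The self-avoiding omnibus embedding

The directed omnibus matrix proposed in [1] has $(s,t)$ block $(|s-t|A^{(s)}+A^{(t)})/(|s-t|+1)$, which is close to $A^{(s)}$ at large lags. Consider the directed matrix whose $(s,t)$ block is exactly $A^{(s)}$. The blocks of its $p$-th power are sums of products $A^{(t_1)}\cdots A^{(t_p)}$ over walks in the time index. We keep only the walks that repeat no time:
$$W_0=I,\qquad W_p=\frac1{(m)_p}\sum_{t_1,\dots,t_p\text{ distinct}}A^{(t_1)}\cdots A^{(t_p)}.$$
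For a real polynomial $f(z)=\sum_pf_pz^p$ of degree at most $m$, put $f[A]=\sum_pf_pW_p$. This matrix is symmetric and unbiased for $f(P+\Delta)$, and its variance involves only the first two moments of the graphs.

We choose $f$ to be a sharp spectral filter. Fix $\varepsilon\in(0,1/2)$ and $L\ge1$, and let
$$D_0=\{|z|\le1\},\qquad D_1=\{1+\varepsilon/2\le|\operatorname{Re}z|\le L+1,\ |\operatorname{Im}z|\le1\}.$$
By Runge's theorem there is a real polynomial $g$, depending only on $\varepsilon$ and $L$, with $g(0)=0$, $|g|\le0.1$ on $D_0$, and $|g-1|\le0.1$ on $D_1$. Let $\ell\ge5$ be the least odd integer exceeding $3(L+1)\log n$, and set
$$\chi=\sum_{i>\ell/2}\binom\ell i g^i(1-g)^{\ell-i}.$$
Bounding the terms of $\chi$ on $D_0$, and those of $1-\chi$ on $D_1$, gives
$$|\chi-\mathbf 1_{D_1}|\le2^\ell(0.11)^{\ell/2}\le n^{-L-1}\quad\text{on }D_0\cup D_1.\tag{2}$$

**Definition 4.1 (Self-avoiding omnibus embedding).** Given a cutoff $\tau>0$ and a shrinkage level $s\in[0,\tau^2]$, let
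$$h(z)=z(1-s/z^2)^2,\qquad f(z)=h(z)\chi(z/\tau),\qquad \hat P_{\tau,s}=f[A].$$
Since $z^3$ divides $\chi$, the function $f$ is a polynomial, of degree $k=O(\log n)$. The $d$-dimensional *self-avoiding omnibus embedding* is $\hat X=\operatorname{ASE}(\hat P_{\tau,0},d)$.

**Remark 1 (Computation).** Put $Y_\emptyset=I$ and $Y_S=\sum_{t\in S}A^{(t)}Y_{S\setminus\{t\}}$. Then $W_p=(m)_p^{-1}\sum_{|S|=p}Y_S$. This takes at most $m2^m$ matrix products, which is polynomial in $n$ when $m=O(\log n)$. For larger $m$, first average the graphs within $K\asymp\log n$ groups of size $\lfloor m/K\rfloor$. This multiplies $\eta$ and $v^2$ by at most $1+O(K/m)$.

### 4.2 The optimal risk under arbitrary dependence

**Theorem 1.** *Fix an integer $d\ge0$, $L\ge1$ and $\delta>0$. There are a constant $C$ and a randomized estimator $\hat P$, computable from $\sigma$ and the graphs in time $O(mn^2)+n^C$, with the following property. Suppose that $n\ge C$,*
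$$\eta(I)\preceq\sigma^2I,\qquad v^2\log n\le\sigma^2/C,\qquad m\ge C\log n,$$
*and*
$$\sum_{a>d}\lambda_a^2\le L^2\sigma^2,\qquad|\lambda_1|\le n^L\sigma .$$
*Then there is an event $\mathcal E$ of probability at least $1-\delta$ such that*
$$\mathbb E\big[\|\hat P-P\|_F^2\,\mathbf 1_{\mathcal E}\big]\le\Psi_\sigma(P)+\delta\sigma^2 .$$
*If $d=0$, so that $\|P\|_F\le L\sigma$, then $\mathcal E$ can be taken to be the whole sample space.*

The theorem covers every signal of rank $d$ whose strength relative to $\sigma$ is at most polynomial in $n$. It needs no eigengap, no incoherence and no moment beyond the second. The quantity (1) is the symmetric-matrix form of the Gaussian shrinkage risk of [18].

The next result shows that neither the bound nor the orders of the two logarithmic conditions can be improved.

**Proposition 1.** *Let $n\to\infty$.*

*(a) Let $P=\lambda xx^T/n$ with $\lambda>0$ and $x\sim\mathcal N(0,I_n)$. Let the edges carry independent $\mathcal N(0,m\sigma^2/n)$ noise. Then every estimator has Bayes risk at least $\psi_\sigma(\lambda)-o(1)$.*

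*(b) Let the labels $y_i$ be independent uniform signs. Given the labels, take $m$ i.i.d. unweighted graphs with independent edges, whose union has edge probabilities $\alpha(1+\theta y_iy_j)/n$. Here $\alpha>1$ and $0<\theta<1$, and $\lambda_2^2/\|\eta(I)\|\to\alpha\theta^2$. If $\alpha\theta^2\le1$, then $\hat y^Ty/n\to0$ in probability for every estimator $\hat y\in[-1,1]^n$.*

*(c) There are families of models with $P$ of rank one, $\lambda_1=2\sigma$ and $\eta(I)\preceq\sigma^2I$, in which no estimator asymptotically improves on $\hat P=0$. One such family has $v^2\log n=8\sigma^2$ and arbitrary $m$. For each $c>0$ there is $c'>0$ such that another has $v^2\log n\le c\sigma^2$ and any prescribed $m\le c'\log n$.*

### 4.3 The Kesten–Stigum threshold for dependent edges

When degrees are unequal or edges form groups, recovery is possible even below $\|\eta(I)\|^{1/2}$. The relevant quantity is the growth rate of the iterates $\eta^p$ of $\eta$.

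**Assumption 4.2.** For a sufficiently large constant $C_0=C_0(\varepsilon,L)$:

1. $\|P\|_F\le L\tau$, and no $|\lambda_a|$ lies in $((1-\varepsilon)\tau,(1+\varepsilon)\tau)$.
2. There are a matrix $Q$ with $I\preceq Q\preceq LI$ and a number $r\le(1-\varepsilon)\tau^2$ such that $\eta(Q)\preceq rQ$.
3. $m\ge C_0\log n$ and $v^2\log n\le\tau^2/C_0$.

The following expansion is the basis of all our positive results.

**Theorem 2.** *Suppose that Assumption 4.2 holds. Put $\hat P=\hat P_{\tau,s}$, $b=n^{-L}\tau$ and*
$$B_j=\sum_{|\lambda_a|>\tau}h(\lambda_a)\lambda_a^{-j}u_au_a^T .$$
*Then, with $C=C(\varepsilon,L)$:*

*(a) $\|\mathbb E\hat P-B_0\|_F\le C(v+b)$ and $\mathbb E\|\hat P-B_0\|_F^2\le C(r+v^2+b^2)$. If $\|P\|<\tau$, then $\mathbb E\|\hat P\|_F^2\le Cb^2$.*

*(b) $\mathbb E|u^T(\hat P-B_0)u'|^2\le C(v^2+b^2)$ for all fixed unit vectors $u,u'$.*

*(c) $\mathbb E\|\hat P-B_0-B_1\bar Z-\bar ZB_1\|_F^2\le C(r^2/\tau^2+v^2+b^2)$.*

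*(d) As $n\to\infty$, uniformly over all such models,*
$$\mathbb E\|\hat P-B_0\|_F^2=\sum_{p+q\ge1}\operatorname{tr}\big(B_{p+q}\,\eta^p(I)\,B_{p+q}\,\eta^q(I)\big)+o(\tau^2).$$

**Corollary 1.** *Let $n\to\infty$ with $\varepsilon$ and $L$ fixed.*

*(a) Under Assumption 4.2, let $\hat\Pi$ project onto the eigenvectors of $\hat P_{\tau,0}$ whose eigenvalues exceed $\tau$ in modulus. Then $\operatorname{rank}\hat\Pi=O_{\mathbb P}(1)$, and $\|\hat\Pi u_a\|^{-1}=O_{\mathbb P}(1)$ whenever $|\lambda_a|>\tau$.*

*(b) Let $V_{ij}=\operatorname{Var}(\bar Z_{ij})$. Suppose that $Vw\le(1-2\varepsilon)\tau^2w$ entrywise for some $w\in[1,L]^n$, and that*
$$v^2=o(\tau^2/\sqrt n),\qquad\sum_j|\operatorname{Cov}(\bar Z_{ij},\bar Z_{jl})|\le L\tau^2/n\quad(i\ne l).$$
*Then condition 2 of Assumption 4.2 holds for large $n$, with a larger constant $L$.*

Part (a) says that an embedding of bounded dimension captures a non-vanishing share of every signal direction above the cutoff.

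If the edge variances are comparable, we may take $w$ in (b) to be the Perron vector of $V$. The condition for recovering $u_a$ is then $\lambda_a^2>\|V\|$, with any fixed relative margin. This is the Kesten–Stigum condition for *independent* edges with the same variances [8]. The dependence between edges does not enter it.

### 4.4 CLT for the self-avoiding omnibus embedding

**Theorem 3.** *Let $P=XX^T$ have fixed rank $d$, with $\lambda_d>\tau$. Suppose that Assumption 4.2 holds with $r=o(\tau^2)$ and $v^2+b^2=o(r)$. Then there are $O_n\in\mathcal O_d$ such that*
$$\|\hat XO_n-X-\bar ZX(X^TX)^{-1}\|_F=o_{\mathbb P}\big(\sqrt{r/\tau}\big).\tag{3}$$
*Put $\zeta_i=m^{-1}\sqrt{n\tau/r}\,(X^TX)^{-1}X^TZ_1e_i$. Suppose further that the empirical law of the matrices $m\operatorname{Cov}(\zeta_i)$ converges weakly to $\mu$, and that*
$$\frac mn\sum_i\mathbb E\big[\|\zeta_i\|^2\,\mathbf 1_{\{\|\zeta_i\|>c\}}\big]\to0\quad\text{for every }c>0.$$
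*Then, for an independent uniformly chosen vertex $i$,*
$$\sqrt{n\tau/r}\,[\hat XO_n-X]_i\xrightarrow{\ \mathcal D\ }\int\mathcal N(0,\Sigma)\,d\mu(\Sigma).$$

The signal-to-noise ratio may diverge arbitrarily slowly. For independent edges with probabilities of order $\nu$ and a well-conditioned $X$, we can take $\tau\asymp n\nu$ and $r\asymp n\nu/m$. The rate conditions then say that the total degree $mn\nu$ diverges and that $m\nu=o(n)$.

### 4.5 Time series of networks

Let $(A^{(t)})$ be stationary with $\beta$-mixing coefficients $\beta(\cdot)$. Average the graphs over $K\asymp\log n$ windows of equal length, separated by gaps of length $g_n$. The $K$ averages can be coupled with $K$ independent copies, with failure probability at most $(K-1)\beta(g_n)$ [21].

Outside that failure event, Theorems 1–3 and Corollary 1 apply to the window averages. The covariance of $\bar Z$ is now $K^{-1}$ times the covariance of one window average. So temporal dependence enters only through the long-run covariance.

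**Example (Persistent edges and triangles).** Take balanced labels $y_i=\pm1$, and fix $\theta\in(0,1)$ and $\alpha_2,\alpha_3>0$. Attach independent stationary on–off chains to all pairs and triples of vertices. They are on with respective probabilities
$$\frac{\alpha_2(1+\theta y_iy_j)}{mn},\qquad\frac{\alpha_3\big(1+\theta(y_iy_j+y_jy_l+y_iy_l)\big)}{mn^2}.$$
At each step a pair keeps its state with probability $\rho_2<1$, and a triple with probability $\rho_3<1$. Otherwise the state is redrawn. Let $A^{(t)}_{ij}$ count the active pairs and triples containing $i$ and $j$. The expected degree, summed over the whole series, is bounded.

Here $P=(\alpha_2+\alpha_3)(J+\theta yy^T)/(mn)$ and $\tau\asymp1/m$. Also $\beta(g)\le n^3\max(\rho_2,\rho_3)^g$. If $m/\log^2n\to\infty$, gaps of order $\log n$ therefore suffice, and they discard a vanishing fraction of the data.

Distinct adjacent edges have covariance $O(\tau^2/n^2)$, disjoint edges are independent, and $\|\Delta\|=O(\tau/n)$. Hence $v^2=O(\tau^2/n)$. Corollary 1, with $w$ the all-ones vector, shows that the community direction is recovered whenever
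$$\theta^2(\alpha_2+\alpha_3)^2>\alpha_2\frac{1+\rho_2}{1-\rho_2}+\alpha_3\frac{1+\rho_3}{1-\rho_3},$$
since the right side is the limit of the row sums of $m^2V$. For $\alpha_3=\rho_2=0$, this is the threshold of Proposition 1(b).

## 5 Future work

The exponent in the running time grows as the accuracy parameters shrink. We do not know whether a cheaper rule, such as forbidding only immediate repetitions of a graph, suffices under natural moment conditions.

Theorem 1 takes an upper bound $\sigma$ as input, and its optimality is in the worst case over noise laws. When the law is known, preprocessing can do better.

Finally, we estimate latent positions shared by all the graphs. The sharp risk for positions that drift in time remains open under general dependence.

## Appendix: Proofs

### A.1 Reduction to polynomials

Diagonalize the covariance of $\bar Z$ on the space of symmetric matrices. This gives real symmetric matrices $H_1,\dots,H_N$, orthogonal in the Frobenius inner product, such that
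$$\|H_i\|_F\le v,\qquad Z_t=\sqrt m\sum_i\xi_{ti}H_i,\qquad\eta(G)=\sum_iH_iGH_i .$$
The vectors $(\xi_{ti})_i$ are i.i.d. in $t$, with mean zero and identity covariance. Bessel's inequality gives $\sum_i|u^*H_iu'|^2\le v^2\|u\|^2\|u'\|^2$. Therefore
$$\eta(G)\preceq v^2\operatorname{tr}(G)\,I\qquad\text{for }G\succeq0.\tag{4}$$

Let $x_1,\dots,x_N$ be commuting variables, and put $H=\sum_ix_iH_i$. For polynomials $F=\sum_\alpha F_\alpha x^\alpha$ with complex matrix coefficients, define
$$\langle F,F'\rangle=\sum_\alpha\alpha!\operatorname{tr}(F_\alpha^*F'_\alpha),\qquad|F|^2=\langle F,F\rangle .$$
Multiplication by $x_i$ is adjoint to $\partial_i$. If $F$ is homogeneous of degree $j$, then $\sum_i|\partial_iF|^2=j|F|^2$.

Define a linear map $\mathcal U$ on polynomials of degree at most $m$ by
$$\mathcal U(x_{i_1}\cdots x_{i_j})=\frac{m^{j/2}}{(m)_j}\sum_{t_1,\dots,t_j\text{ distinct}}\xi_{t_1i_1}\cdots\xi_{t_ji_j}.$$

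**Lemma 1.** *We have $f[A]=\mathcal U\big(f(P+\Delta+H)\big)$. Homogeneous polynomials of different degrees have orthogonal images under $\mathcal U$. If $F$ is homogeneous of degree $j$, then*
$$\mathbb E\|\mathcal UF\|_F^2=c_j|F|^2,\qquad c_j=m^j/(m)_j .$$

*Proof.* For constant matrices $G_0,\dots,G_j$, the image of $G_0HG_1\cdots HG_j$ is the average of $G_0Z_{t_1}G_1\cdots Z_{t_j}G_j$ over distinct indices. Substituting $A^{(t)}=P+\Delta+Z_t$ in $W_p$ and expanding proves the first claim.

In $\mathbb E[\mathcal U(x^\alpha)\mathcal U(x^{\alpha'})]$, a term vanishes unless its two sets of times coincide and each time carries the same index $i$ in both factors. This forces $\alpha=\alpha'$. In that case there are $(m)_j\,\alpha!$ such terms, and each has expectation one. ∎

**Lemma 2.** *Let $F,F'$ be homogeneous of degree $j$, and let $G,S$ be constant matrices. Then*
$$\big|\langle HF,GHF'\rangle-\langle F,\eta(G)F'\rangle\big|\le jv^2\|G\|\,|F|\,|F'|,\tag{5}$$
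$$|SHF|\le\sqrt{j+1}\,v\,\|S\|_F\,|F|.\tag{6}$$
*The same bounds hold for multiplication on the right.*

*Proof.* Since $\partial_ix_l=\delta_{il}+x_l\partial_i$,
$$\langle HF,GHF'\rangle=\langle F,\eta(G)F'\rangle+\sum_{i,l}\langle H_i\partial_lF,\,GH_l\partial_iF'\rangle .$$
Fix a column and a normalized monomial $x^\alpha/\sqrt{\alpha!}$. Let $y_i,y_i'\in\mathbb C^n$ be the corresponding coefficients of $\partial_iF$ and $\partial_iF'$. Define $T_{abc}=\sum_iH_i(a,b)y_i(c)$, and define $T'$ likewise from the $y_i'$. The contribution of this column and monomial to the last sum is
$$\sum_{i,l}(H_iy_l)^*GH_ly_i'=\sum_{b,c}\sum_{a,a'}T'_{abc}\,G_{aa'}\,\overline{T_{a'cb}} .$$
Its modulus is at most $\|G\|\,\|T\|_2\|T'\|_2$. Orthogonality of the $H_i$ gives $\|T\|_2^2\le v^2\sum_i\|y_i\|^2$, and similarly for $T'$. Now sum over columns and monomials, and use Cauchy–Schwarz and $\sum_i|\partial_iF|^2=j|F|^2$. This proves (5).

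For (6), take $G=S^*S$ in (5) and use (4). Transposition gives the right-hand versions. ∎

### A.2 Proof of Theorem 2

Rescale so that $\tau=1$. Constants $C$ depend only on $\varepsilon$ and $L$. Since $k\le C\log n$, choosing $C_0$ large makes $kv^2$ and $k/m$ as small as we wish. Put $|F|_Q=|Q^{1/2}FQ^{1/2}|$, so that $|F|\le|F|_Q\le L|F|$.

**Step 1: contraction.** For $z\in\partial D_0\cup\partial D_1$, let
$$R=(z-P-\Delta)^{-1},\qquad R_0=(z-\Delta)^{-1},\qquad S=R-R_0=R_0PR,$$
$$S_*=(z-P)^{-1}-z^{-1}I=z^{-1}P(z-P)^{-1}.$$
Each such $z$ has modulus at least $1$ and lies at distance at least $\varepsilon/2$ from the spectrum of $P$. Hence
$$\|R\|\le C,\qquad\|S\|_F\le C,\qquad\|R_0-z^{-1}I\|\le Cv,\qquad\|S-S_*\|_F\le Cv.\tag{7}$$

Let $F$ be homogeneous of degree $j<k$. Apply (5) to $FQ^{1/2}$ with $G=Q$, and apply (6) with $Q^{1/2}S$ in place of $S$. This gives
$$|HF|_Q^2\le(r+jLv^2)|F|_Q^2,\qquad|SHF|_Q\le C\sqrt{j+1}\,v\,|F|_Q,\tag{8}$$
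and the same bounds on the right.

Recall that $\sqrt r\le1-\varepsilon/2$. By (7) and (8), once $kv^2$ is small, each of
$$HF,\qquad FH,\qquad R_0HF,\qquad FHR_0,\qquad RHF$$
has $Q$-norm at most $\omega|F|_Q$, where $\omega=1-\varepsilon/3$. Also $c_j\le(1-k/m)^{-j}$. So once $k/m$ is small,
$$\sqrt{c_j}\,\omega^j\le(1-\varepsilon/4)^j\qquad(j\le k).\tag{9}$$

**Step 2: the contour formula.** By Cauchy's formula and the resolvent series, the part of $f(P+\Delta+H)$ of degree $j$ is
$$\frac1{2\pi i}\oint_{\partial D_0\cup\partial D_1}f(z)\,(RH)^jR\,dz .$$
Step 1 gives $|(RH)^jR|\le C\sqrt n\,\omega^j$. By (2), this part differs from
$$T_j=\frac1{2\pi i}\oint_{\partial D_1}h(z)\,(RH)^jR\,dz$$
by at most $Cn^{-L}\omega^j$ in norm.

If $\|P\|<1$, then $R$ is holomorphic on $D_1$, so $T_j=0$. Lemma 1 and (9) then give the last claim of (a).

**Step 3: the main term.** Write each of the $j+1$ resolvents in $T_j$ as $R_0+S$, and expand.

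The term with no factor $S$ is holomorphic on $D_1$ and integrates to zero.

Group the terms with at least two factors $S$ by the positions $0\le p<q\le j$ of the first and the last. Each group sums to
$$(R_0H)^p\,SH\,(RH)^{q-p-1}\,S\,(HR_0)^{j-q}.$$
Build this product starting from the last $S$, whose $Q$-norm is at most $C$. First multiply on the right, then on the left. The multiplication by $SH$ costs a factor $C\sqrt j\,v$ by (8), and each of the other $j-1$ multiplications costs $\omega$. Together, these groups have norm at most $C(j+1)^3v\,\omega^j$.

The terms with exactly one factor $S$ are $(R_0H)^pS(HR_0)^q$ with $p+q=j$. Replace $S$ by $S_*$ and each $R_0$ by $z^{-1}I$, one factor at a time. By (7) and Step 1, the total error is at most $C(j+1)^2v\,\omega^j$. By the residue theorem,
$$\frac1{2\pi i}\oint_{\partial D_1}h(z)z^{-j}S_*\,dz=B_j .$$

Put $M_j=\sum_{p+q=j}H^pB_jH^q$. We have shown that $|T_j-M_j|\le C(j+1)^3v\,\omega^j$. Summing over $j$ with Lemma 1 and (9) yields
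$$\hat P=\sum_{j=0}^k\mathcal UM_j+\mathrm{Rem},\qquad\mathbb E\|\mathrm{Rem}\|_F^2\le C(v^2+b^2).\tag{10}$$

**Step 4: parts (a), (b) and (c).** We have $\mathcal UM_0=B_0$ and $\mathcal UM_1=B_1\bar Z+\bar ZB_1$. For $j\ge1$, the matrix $\mathcal UM_j$ is centered. Moreover $\|B_j\|_F\le L$.

Using (8) for the first one or two multiplications of $B_j$ by $H$, we get
$$|M_j|\le C(j+1)\sqrt r\,\omega^j\quad(j\ge1),\qquad|M_j|\le C(j+1)(r+v)\,\omega^j\quad(j\ge2).$$
With (9) and (10), these prove (a) and (c).

For $j\ge1$, every term of $M_j$ begins or ends with $H$. Applying (6) at that end, with $S=uu^T$ or $S=u'u'^T$, gives $|uu^TM_ju'u'^T|\le C(j+1)^2v\,\omega^j$. This proves (b).

**Step 5: part (d).** As $n\to\infty$, we have $v\to0$ and $m\to\infty$. By (10) and Lemma 1,
$$\mathbb E\|\hat P-B_0\|_F^2=\sum_{j=1}^kc_j|M_j|^2+o(1).$$
Since $\|\eta^p(I)\|\le Lr^p$, both this series and the series in (d) have uniformly geometric tails. It therefore suffices to treat a fixed $j$, for which $c_j\to1$.

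Write $B=B_j$. Let $p+q=p'+q'=j$ with $e=p-p'\ge0$. Apply (5) $p'$ times on the left and $q$ times on the right. This gives
$$\langle H^pBH^q,\,H^{p'}BH^{q'}\rangle=\langle H^eB,\ \eta^{p'}(I)\,BH^e\,\eta^q(I)\rangle+O_j(v^2).$$
If $e=0$, the main term is the trace in (d).

If $e\ge1$, let $\Pi$ project onto the $u_a$ with $|\lambda_a|>1$. Then $B=\Pi B$ and $\|\Pi\|_F\le L$. The main term equals
$$\langle\Pi\,\eta^{p'}(I)H^eB,\ BH^e\eta^q(I)\rangle .$$
The first argument has norm $O_j(v)$ by (6), and the second has bounded norm. So the cross terms vanish in the limit, which proves (d). ∎

### A.3 Proof of Theorem 1

Take $\sigma=1$, and write $\psi=\psi_1$ and $\Psi=\Psi_1$. We use three elementary facts:

- $\sqrt\psi$ is increasing and 1-Lipschitz on $[0,\infty)$.
- $\Psi(P)\le2d+L^2$.
- $\Psi_{\sigma'}\le\sigma'^2\Psi$ for $\sigma'\ge1$.

By the last two facts, a small relative increase in the noise covariance is absorbed into $\delta$. By Remark 1 we may therefore assume that $m=O(\log n)$. All the estimators below are then computable in polynomial time.

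**The case $d=0$.** Let $K$ be a large integer. Put $\varepsilon=1/(4K^2)$ and $\tau_i=1+i/K^2$ for $1\le i\le K$. The intervals $((1-\varepsilon)\tau_i,(1+\varepsilon)\tau_i)$ are disjoint and lie above $1$. At most $L^2$ eigenvalues exceed $1$ in modulus. So for all but $L^2$ indices $i$, Assumption 4.2 holds at $\tau_i$ with $Q=I$ and $r=1$.

For such an $i$, take $s=1$. Since $\|\eta^p(I)\|\le1$, parts (a) and (d) of Theorem 2 give
$$\mathbb E\|\hat P_{\tau_i,1}-P\|_F^2\le\|B_0-P\|_F^2+\sum_{j\ge1}(j+1)\|B_j\|_F^2+o(1).$$
Consider an eigenvalue $\lambda$ with $|\lambda|>\tau_i$, and put $y=\lambda^{-2}$. Then $h(\lambda)=\lambda(1-y)^2$, and its contribution to the right side is
$$(\lambda-h(\lambda))^2+h(\lambda)^2\big((1-y)^{-2}-1\big)=\lambda^2\big(1-(1-y)^2\big)=\psi(\lambda).$$
Every other eigenvalue contributes $\lambda^2$. This equals $\psi(\lambda)$ if $|\lambda|\le1$. If $1<|\lambda|\le\tau_i$, it exceeds $\psi(\lambda)$ by $(\lambda-1/\lambda)^2\le4/K^2$.

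Project each $\hat P_{\tau_i,1}$ onto the Frobenius ball of radius $L$. This does not increase its loss, and it bounds the loss by $4L^2$. Let $\hat P$ be the average of the $K$ projections. By convexity,
$$\mathbb E\|\hat P-P\|_F^2\le\Psi(P)+4L^2/K^2+4L^4/K+o(1).$$
Taking $K$ large, and then $C$ large, proves this case.

**The general case.** We first remove the large eigenvalues using a small part of the data. Constants are chosen in the following order: $\gamma$ and $\varepsilon$ small, then $C_1$, $T$ and $C$ large.

Set aside $d$ batches of $\lfloor\gamma m\rfloor$ graphs. On a batch, $\eta$ and $v^2$ are multiplied by at most $2/\gamma$. We maintain an orthogonal projection $\Pi$, initially $I$, and write $D=\Pi P\Pi$. Compressing the graphs by $\Pi$ does not increase $\|\eta(I)\|$, $v$, or any singular value of the signal.

*One round.* Condition on the earlier rounds and take a fresh batch. Draw $w$ uniformly from $[0,1]$, and put $\tau_i=2^{i+w}T$ for $0\le i\le\lceil L\log_2n\rceil$. From the compressed graphs $\Pi A^{(t)}\Pi$, compute $\hat D_i=\hat P_{\tau_i,0}$ with parameters $\varepsilon$ and $L'=L+2\sqrt d+1$.

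Find the largest $i$ with $\|\hat D_i\|>\tau_i/2$. Remove from the range of $\Pi$ the eigenvectors of this $\hat D_i$ whose eigenvalues exceed $\tau_i/2$ in modulus. They lie in that range because $f(0)=0$. If there is no such $i$, do nothing.

*The good event.* At most $d$ eigenvalues of $D$ exceed $L$ in modulus, and we take $T\ge2L$. So with probability at least $1-4d\varepsilon$ over $w$, the gap condition holds at every $\tau_i$. In that case Assumption 4.2 holds for all $\tau_i\ge\|D\|/2$, with $Q=I$ and $r=2/\gamma$. Theorem 2(a) and Markov's inequality then give two statements.

1. With probability $1-O(n^{-2}\log n)$, we have $\|\hat D_i\|\le\tau_i/2$ for all $\tau_i>\|D\|$.
2. Suppose that some $\tau_i$ is below $\|D\|$, and take the largest one. Let $D_>$ be the spectral part of $D$ with eigenvalues above $\tau_i$ in modulus. Then $\|\hat D_i-D_>\|_F\le C_1$ with probability $1-O(C_1^{-2})$.

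The implied constant in statement 2 does not depend on $T$, because $b\le1$ there. Let $\mathcal E$ be the event that the gap condition and both statements hold in all $d$ rounds. Our choice of constants gives $\mathbb P(\mathcal E)\ge1-\delta$.

*The effect of a round on $\mathcal E$.* Take $T>2C_1$. If the round removes nothing, then $\|D\|\le2T$. Otherwise it selects the index in statement 2. By Weyl's inequality it removes exactly $e=\operatorname{rank}D_>\ge1$ dimensions.

Let $\Pi'$ be the new projection. The Eckart–Young theorem gives $\|\Pi'\hat D_i\|_F\le C_1$, and so $\|\Pi'D_>\|_F\le2C_1$. Writing $D_>^+$ for the pseudoinverse,
$$\|\Pi'D_>\Pi'\|_F=\|\Pi'D_>\,D_>^+\,D_>\Pi'\|_F\le4C_1^2/T=:\kappa .$$
Let $s_a(\cdot)$ denote the $a$-th singular value. By Mirsky's inequality,
$$s_a(\Pi'D\Pi')\le s_{a+e}(D)+\epsilon_a,\qquad\text{with }\sum_a\epsilon_a^2\le\kappa^2 .$$

*After $d$ rounds.* Let $e_*$ be the total dimension removed, and let $D$ be the final compressed signal. Iterating the last display gives
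$$s_a(D)\le|\lambda_{a+e_*}|+\epsilon'_a,\qquad\text{with }\sum_a\epsilon_a'^2\le d^2\kappa^2 .$$
Applied just before the last removal, the same bound gives $|\lambda_a|\ge T-d\kappa$ for $a\le e_*$. For large $T$ this forces $e_*\le d$.

Either some round removed nothing, or $e_*=d$. In both cases $\|D\|\le2T$, so $\|D\|_F\le2T\sqrt d+L$. As $T\to\infty$ we have $\kappa\to0$ and $\psi(T-d\kappa)\to2$. The Lipschitz property of $\sqrt\psi$ therefore gives, for large $T$,
$$2e_*+\Psi(D)\le\Psi(P)+\delta/4.\tag{11}$$

*The estimator.* The unused graphs have noise level $\sigma'^2=(1-d\gamma)^{-1}$. Let $\bar A'$ be their average. Let $\hat D$ be the estimator from the case $d=0$, applied to their compressions with the bound $2T\sqrt d+L$. Set
$$\hat P=(\bar A'-\Pi\bar A'\Pi)+\Pi\hat D\Pi .$$
The errors of the two terms are orthogonal in the Frobenius inner product. The first has squared norm at most $2\|(\bar A'-P)(I-\Pi)\|_F^2$, whose conditional mean is at most $2e_*(\sigma'^2+v^2)$. The second has conditional risk at most $\sigma'^2\Psi(D)+\delta/4$. For small $\gamma$, (11) completes the proof. ∎

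### A.4 Proof of Corollary 1

Take $\tau=1$.

(a) By Theorem 2(a), $\operatorname{rank}\hat\Pi\le\|\hat P\|_F^2=O_{\mathbb P}(1)$. By Theorem 2(b),
$$1+\varepsilon-o_{\mathbb P}(1)\le|u_a^T\hat Pu_a|\le1+\|\hat P\|\,\|\hat\Pi u_a\|^2 .$$
Since $\|\hat P\|=O_{\mathbb P}(1)$, the claim follows.

(b) Put $r_0=1-2\varepsilon$ and $Q_0=\operatorname{diag}(w)$. Then $\eta(Q_0)=\operatorname{diag}(Vw)+E$, where $E$ is hollow with entries at most $L^2/n$ in modulus. Thus $\|E\|_F\le L^2$.

Let $E_+=(E^2)^{1/2}$ and $Q=Q_0+E_+/r_0$. Then $I\preceq Q\preceq(L+L^2/r_0)I$ and $\operatorname{tr}E_+\le L^2\sqrt n$. By (4),
$$\eta(Q)\preceq r_0Q_0+E_++\frac{v^2L^2\sqrt n}{r_0}I\preceq(r_0+o(1))\,Q.$$
∎

### A.5 Proof of Theorem 3

Take $\tau=1$, and put $Y=X+\bar ZX(X^TX)^{-1}$. Since $\eta(I)\preceq LrI$, we have $\mathbb E\|Y-X\|_F^2\le Lrd$. Here $B_0=P$ and $B_1=X(X^TX)^{-1}X^T$, so
$$YY^T=B_0+B_1\bar Z+\bar ZB_1+(Y-X)(Y-X)^T .$$
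Theorem 2(c) gives $\|\hat P-YY^T\|_F=O_{\mathbb P}(r+v+b)=o_{\mathbb P}(\sqrt r)$. Also $s_d(Y)\ge1-o_{\mathbb P}(1)$.

With probability tending to one, the top $d$ eigenvalues of $\hat P$ are therefore positive. In that case $\hat X\hat X^T$ is a best rank-$d$ approximation of $\hat P$, and
$$\|\hat X\hat X^T-YY^T\|_F\le2\|\hat P-YY^T\|_F .$$
Lemma 5.4 of [22] states that
$$\min_{O\in\mathcal O_d}\|\hat XO-Y\|_F^2\le\frac{\|\hat X\hat X^T-YY^T\|_F^2}{2(\sqrt2-1)\,s_d(Y)^2}.$$
This proves (3).

By Markov's inequality, a uniformly chosen row of the remainder in (3) is $o_{\mathbb P}(\sqrt{r/n})$. Given $i$, the scaled $i$-th row of $Y-X$ is a sum of $m$ independent copies of $\zeta_i$. The averaged Lindeberg condition implies Lindeberg's condition uniformly outside a set of $o(n)$ vertices. The Lindeberg–Feller theorem and the convergence of the empirical law of the covariances now give the stated mixture. ∎

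### A.6 Proof of Proposition 1

(a) The average graph is sufficient. After scaling, its entries are $\sqrt{\gamma/n}\,x_ix_j+\mathcal N(0,1)$ with $\gamma=\lambda^2/\sigma^2$. Lelarge and Miolane [19] determine the limiting minimum mean squared error for $x_ix_j$ in this model. For the standard Gaussian prior it is $1-(1-1/\gamma)_+^2$. Multiplying by $\lambda^2$ gives $\psi_\sigma(\lambda)$.

(b) Let $G$ be the union graph. By [7, Theorem 2.1], $\mathbb E[y_iy_j\mid G]\to0$ in probability for $i\ne j$. So every estimator based on $G$ and independent randomness has vanishing overlap.

Given $G$ and $y$, each edge carries the nonempty set of times at which it appears. This set has law $\pi_+$ or $\pi_-$ according to the sign of $y_iy_j$. Under either law it is a uniform singleton with probability $1-O(1/n)$. The ratio $\pi_-/\pi_+$ decreases with the size of the set, so it is at most $1+O(1/n)$ everywhere.

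Compare the true model with the one that uses $\pi_+$ on every edge, in which the times carry no information. The likelihood ratio is bounded on the event that $G$ has at most $\alpha n$ edges, and this event has probability tending to one. Hence the overlap also vanishes in the true model.

(c) Let $\lambda=2\sigma$ and $P=\lambda e_\iota e_\iota^T$, with $\iota$ uniform on $\{1,\dots,n\}$. All observed matrices are diagonal.

In the first family, the diagonal of $\bar Z$ has independent $\mathcal N(0,v^2)$ entries with $v^2=2\lambda^2/\log n$, arising from Gaussian $Z_t$.

In the second family, the entry $\iota$ always equals $\lambda$. Every other diagonal entry is independently $\lambda$ or $-\lambda$ with probability $p/2$ each, and $0$ otherwise. Take $p=cm/(4\log n)$, so that $v^2=\lambda^2p/m=c\sigma^2/\log n$. If $m\le c'\log n$ with $c'$ small, then $p\le1$ and $(2/p)^m\le\sqrt n$.

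In both families, $\eta(I)\preceq v^2I\preceq\sigma^2I$ for large $n$. Let $\Lambda_i$ be the likelihood ratio of signal against noise for the observations in coordinate $i$. Under noise its second moment is $e^{\lambda^2/v^2}$ or $(2/p)^m$, which is at most $\sqrt n$.

It follows that $\mathbb E\Lambda_\iota\le\sqrt n$. By Chebyshev's inequality, $\sum_{i\ne\iota}\Lambda_i=n(1+o_{\mathbb P}(1))$. So the posterior weight $\Lambda_\iota/\sum_i\Lambda_i$ of the true index tends to zero in probability. The Bayes risk is
$$\lambda^2\Big(1-\mathbb E\Big[\Lambda_\iota\Big/\sum_i\Lambda_i\Big]\Big)\longrightarrow\lambda^2,$$
which is the risk of $\hat P=0$. ∎
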